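# Deficit Round-Robin: The Complexity of Worst-Case Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Deficit Round-Robin (DRR) with unconstrained interfering traffic, the best strict service curve is known. When the interfering traffic satisfies arrival curves, several works give successively better delay bounds, none of which is known to be exact. We determine the complexity of the exact problem for one constant-rate server that polls its queues in a fixed cyclic order. The number of flows is part of the input, and the total load is at most an arbitrary fixed $\rho\in(0,1)$.

First, for token-bucket flows, deciding whether the worst-case delay exceeds a threshold is PSPACE-complete. It is PSPACE-hard even for plain round-robin with packets of equal size. Second, if all numbers are written in unary, the problem is NP-complete, so there is no exact pseudo-polynomial analysis unless P = NP. Third, for stair arrival curves and packets of equal size, approximating the worst-case delay within any constant factor below $1+\rho$ is PSPACE-hard, and NP-hard in unary. For such systems we also give a closed-form bound that is within a factor $1/(1-\rho)$, provided that the period of the flow of interest exceeds the bound. The hard instances meet this condition, so the best efficiently achievable relative error on this class is $\rho+O(\rho^2)$, unless P = NP. The lower bounds are obtained by making the scheduler execute a program whose only register is the lateness of the server.

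## 1 Introduction

Deficit Round-Robin (DRR) [1] shares a link or a processor among several queues. It visits them in turn and lets each send an amount of data governed by its quantum. In time-sensitive networks, a DRR configuration is acceptable only if the worst-case delay of every flow is proven to be below a deadline. Such proofs are usually made with network calculus [2], [3].

When nothing is assumed about the interfering traffic, Boyer et al. [4] found a rate-latency strict service curve for DRR, and Tabatabaee and Le Boudec [5] found the largest strict service curve. When the interfering flows satisfy arrival curves, much smaller delays can be guaranteed. Soni et al. [6] proposed a bound for this case, which was refuted by a counter-example in [5]. Valid improvements were given by Bouillard [7] and by the iterative method of [5]. Related methods now cover networks [8] and Weighted Round-Robin [9].

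None of these improvements comes with a proof of exactness. The situation is different for Generalized Processor Sharing, the fluid policy that DRR approximates. There, with concave arrival curves and a convex aggregate service curve, the best service curve has an explicit formula, attained when all flows send as early as possible [10], [11]. Is there a comparable exact analysis of DRR? If not, how accurate can an efficient analysis be?

The counter-example in [5] points to the obstacle: a packet can be delayed by the after-effects of traffic that arrived long before it. We show that this memory is strong enough to carry out computations. All our results concern a single constant-rate server whose load is at most a fixed $\rho\in(0,1)$.

Our first contribution is that the exact problem is PSPACE-complete for token-bucket flows (Theorem 1). Hardness needs neither deficits nor weights: all packets have the same size, and every quantum is one packet. It also holds for stair arrival curves, and hence for sporadic tasks on one processor under cyclic round-robin.

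Our second contribution concerns instances with small numbers, on which the usual exact tests of real-time scheduling are efficient. For DRR, the problem is NP-complete when all numbers are written in unary (Theorem 2). Here the difficulty is to choose what happens before the flow of interest becomes backlogged, which is the effect exposed in [5]. Both hardness results extend to the evaluation of the largest strict service curve (Corollary 1).

Our third contribution concerns approximate bounds, for stair arrival curves and packets of equal size. Guaranteeing any constant factor below $1+\rho$ is PSPACE-hard, and NP-hard in unary (Theorem 3). A closed-form bound guarantees the factor $1/(1-\rho)$ whenever it is smaller than the period of the flow of interest (Theorem 4).

The closest earlier complexity results are the following. Exact delay analysis is NP-hard in feed-forward *networks* with arbitrary multiplexing [12]. On one processor, the analysis of sporadic tasks is NP-hard under fixed priorities [13], [14] and coNP-complete under earliest deadline first [15]. With very large quanta for the interfering flows, DRR imitates fixed priorities, so weak NP-hardness for stair curves could be expected. However, with deadlines at most the periods and a bounded load, both of those policies have exact pseudo-polynomial tests [16], [17]. Theorem 2 excludes such a test for DRR, unless P = NP. PSPACE-completeness is known when a multiprocessor scheduler is part of the input [18], and when a pinwheel schedule has to be found [19]. In our problem there is one server and the policy is fixed.

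We borrow three ideas. Order-preserving maps on a short chain can evaluate Boolean formulas, as in [20]. Exponentially long programs with very little memory can capture PSPACE, as in [21]. Periods can encode arithmetic conditions, as in [13]–[15]. The new step is to make a round-robin scheduler execute such a program, in a way that no admissible arrival pattern can subvert.

Section 2 gives the background and defines the problem. Sections 3 and 4 treat the exact delay, with numbers in binary and in unary. Section 5 treats approximate bounds. The proofs are in the Appendix.

## 2 Background

### 2.1 Network Calculus Background

A flow has arrival curve $\alpha$ if it sends at most $\alpha(t)$ data in any half-open interval of length $t$. We use the token bucket $\gamma_{r,b}(t)=b+rt$ and the stair function $\nu_{a,T}(t)=a\lceil t/T\rceil$, where $t>0$. For a stair we call $r=a/T$ its rate and $b=a$ its burst. Thus, with either curve, at most $b+rt$ data arrives in a closed interval of length $t$.

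A *backlogged period* of a flow is a maximal interval during which one of its packets is present. A *busy period* is defined in the same way for the aggregate. A function $\beta$ is a *strict service curve* for a flow if the flow receives at least $\beta(t)$ service in every interval of length $t$ throughout which it is backlogged.

### 2.2 Deficit Round-Robin

We use the scheduler of [5, Algorithm 1], with a server of rate 1. There are $n$ flows, each with a FIFO queue, polled in a fixed cyclic order. Flow $j$ has an integer quantum $Q_j$, and its packet lengths are integers in a given range whose maximum is at most $Q_j$.

A visit to a non-empty queue adds $Q_j$ to its deficit. It then sends packets, subtracting their lengths from the deficit, for as long as the first waiting packet fits. The deficit of an empty queue is reset to zero. Only transmissions take time.

Packets arrive at real times, and a packet that arrives at time $t$ is seen by a decision made at $t$. A busy period may begin at any non-empty queue. As in [5], this choice can be viewed as one flow arriving slightly before the others.

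A system has *unit packets* if all packets have length 1. A visit to flow $j$ then sends $Q_j$ packets, unless it finds the queue empty earlier. If, in addition, all quanta are 1, the policy is *plain round-robin*.

### 2.3 The Worst-Case Delay Problem

Every flow $j$ has a token-bucket or stair arrival curve, with positive rational parameters. The *load* is $\sum_j r_j$. We fix a rational $\rho\in(0,1)$ and consider systems with load at most $\rho$. Every busy period then lasts at most
$$W=\frac{\sum_j b_j}{1-\rho}.$$

The *worst-case delay* $d_i$ of flow $i$ is the supremum of the delays of its packets, over all trajectories that start empty and satisfy all arrival curves. The problem DELAY is: given a system, a flow $i$ and a rational $\Delta$, decide whether $d_i>\Delta$. Numbers are in binary unless stated otherwise. A rational is *in unary* if its numerator and denominator are.

## 3 The Exact Worst-Case Delay Is PSPACE-Complete

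**Theorem 1 (Complexity of the Exact Delay).** *For every fixed $\rho\in(0,1)$, DELAY is PSPACE-complete for token-bucket flows with load at most $\rho$. It is PSPACE-hard even for plain round-robin with unit packets. The same hardness holds with stair arrival curves instead of token buckets.*

The proof is in Appendices A.5 and A.6. Its idea is as follows. Suppose that a packet arrives at nearly the instant when its queue is polled. If the server is slightly late, it catches the packet and becomes later still. If it is slightly early, it misses the packet.

A group of $w$ flows can thus read a lateness $x\in\{0,\dots,w\}$ and send exactly $f(x)$ packets, for any non-decreasing map $f$. One round later the missed packets are sent and this value is erased, but by then another group has read it. The periods of the flows select which map is applied next. Exponentially many such maps evaluate a quantified Boolean formula, and the result decides when the last packet of the flow of interest leaves.

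Unless NP = PSPACE, it follows that no mixed-integer linear program that can be built in polynomial time has the exact delay as its maximum.

The hard trajectories release whole bursts at once. Hence the hardness also applies to the response time of sporadic tasks with integer execution times, under cyclic round-robin with a unit time slice.

## 4 The Problem Remains Hard with Small Numbers

The systems of Theorem 1 contain exponentially large bursts. The next result shows that small numbers do not make the problem tractable.

**Theorem 2 (Complexity with Unary Parameters).** *For every fixed $\rho\in(0,1)$, DELAY is NP-complete for systems with load at most $\rho$ when all numbers are in unary. It is NP-hard with unit packets, both for token buckets and for stair arrival curves.*

The proof is in Appendices A.5 and A.7. It uses unequal quanta. To produce a long delay, a trajectory must begin with a short round that precedes the backlogged period of the flow of interest. A flow that does not send in this round stays late for the rest of the busy period. The rounds that follow check that the flows which did send form a vertex cover of a given graph.

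Let $\beta_i^*$ be the largest function, possibly taking the value $+\infty$, that is a strict service curve for flow $i$ in all trajectories allowed by the arrival curves of all $n$ flows. The iterative method of [5] computes lower bounds on $\beta_i^*$.

**Corollary 1 (Largest Strict Service Curve).** *Given $t$ and $x$, deciding whether $\beta_i^*(t)<x$ is PSPACE-hard under the restrictions of Theorem 1, and NP-hard under those of Theorem 2.*

The proof is in Appendix A.9.

## 5 The Accuracy of Efficient Delay Bounds

A delay bound has *ratio* $\eta$ if it always lies in $[d_i,\eta d_i]$.

**Theorem 3 (Hardness of Approximation).** *Fix $\rho\in(0,1)$ and $1\le\eta<1+\rho$. Consider systems with unit packets, stair arrival curves and load at most $\rho$. Computing a delay bound of ratio $\eta$ is PSPACE-hard, and it is NP-hard when all numbers are in unary. Both statements hold even if the flow of interest has period $T_i>W$.*

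The proof is in Appendix A.8. We now give a bound that matches Theorem 3 to first order in $\rho$. A *cycle* is a sequence of $n$ consecutive visits, starting at any flow.

**Theorem 4 (Closed-Form Bound with a Guaranteed Ratio).** *Consider a system with unit packets and load at most $\rho<1$.*

*1) For every integer $k\ge1$, any $k$ consecutive cycles within a busy period last at most $\Phi_k$, the unique solution of*
$$\Phi=\sum_{j=1}^n\min\,(kQ_j,\;b_j+r_j\Phi).\tag{1}$$

*2) Suppose that all arrival curves are stairs $\nu_{a_j,T_j}$ with integer $a_j$. Let $k=\lceil a_i/Q_i\rceil$ and $X=\sum_j\min(a_j,kQ_j)$. If $T_i>X/(1-\rho)$, then*
$$X\le d_i\le\Phi_k\le\frac{X}{1-\rho}.$$

The proof is in Appendix A.10. It treats the flows that are limited by their arrival curves as one aggregate, in the spirit of the feasible sets of [7], [10], [11]. Unlike the correction term of [6], equation (1) measures whole cycles and charges every flow, including the flow of interest.

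Since $X/(1-\rho)\le W$, Theorem 4 applies to the hard instances of Theorem 3. For example, at a load bound of 20%, the closed form overestimates the delay on this class by at most 25%. Unless P = NP, no polynomial or pseudo-polynomial method can guarantee a constant below 20%.

## 6 Conclusion

The exact analysis available for DRR with unconstrained interfering traffic has no efficient counterpart when that traffic is constrained, unless P = NP. At every fixed load bound, the problem for token-bucket flows is PSPACE-complete, and NP-complete in unary. For stair curves, unit packets and a flow of interest with a long period, the best efficiently achievable ratio lies between $1+\rho$ and $1/(1-\rho)$.

Our reductions use many queues and finely tuned periods. They leave open the case of a fixed number of queues, and approximation in the sense of a slightly faster server. We also leave open the exact threshold for the ratio, and membership in PSPACE for stair curves in binary.

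## Appendix A: Proofs

Packets have unit length everywhere except in A.5. We use three standard facts [23]: quantified 3-SAT is PSPACE-complete, Vertex Cover is NP-complete, and NPSPACE = PSPACE.

### A.1 Monotonicity

Consider a busy period that starts at time 0. We pad it at both ends with visits of zero duration that find an empty queue.

Let $A_j(t)$ be the number of packets of flow $j$ that arrive in $[0,t]$. Let $D$ be the vector of the numbers of packets sent so far. The current time is $|D|=\sum_jD_j$. A visit to flow $j$ increments $D_j$, at most $Q_j$ times, for as long as $D_j<A_j(|D|)$. We call the iteration of this rule, from any initial vector, a *run*.

**Lemma 1.** *Suppose that two runs are about to visit the same flow, with $D\le D'$ and $A\le A'$ coordinatewise. Then $D\le D'$ still holds after any equal number of visits.*

*Proof.* Consider one visit, to flow $j$, and let $y$ be the new value of $D'_j$. If $y=D'_j+Q_j$, the claim is clear. Otherwise
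$$A_j(|D|-D_j+y)\le A'_j(|D'|-D'_j+y)\le y,$$
so the first run stops at $y$ or earlier. ∎

For a stair $\nu_{a,T}$, the *earliest arrivals* are $a$ packets at each of the times $0,T,2T,\dots$ They dominate every admissible $A_j$.

### A.2 Relay Programs

A *relay program* has a width $w\ge2$, a number $R\ge3$ of stages, moduli $p_0,\dots,p_{R-1}$, and a number $M\ge1$ of frames. It also has thresholds
$$\theta(\sigma,c,y)\in\{0,\dots,w+1\},\qquad 0\le\sigma<R,\quad 0\le c<p_\sigma,\quad 1\le y\le w.$$

Every integer $k=mR+\sigma$, with $0\le\sigma<R$, is a *step*, with frame $m$ and stage $\sigma$. Put $\theta_{k,y}=\theta(\sigma,m\bmod p_\sigma,y)$ and
$$f_k(x)=\#\{y:\theta_{k,y}\le x\},\qquad x\in\{0,\dots,w\}.$$
Every non-decreasing map of $\{0,\dots,w\}$ to itself has this form. With $N=MR$, the two outputs of the program are
$$x^+=f_N\circ\dots\circ f_0(w),\qquad x^-=f_N\circ\dots\circ f_1(0).$$

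**Lemma 2.** *From a quantified 3-SAT formula $\Psi$ one can build, in polynomial time, a relay program such that $x^+=x^-=w$ if $\Psi$ is true, and $x^+=x^-=0$ otherwise. Its width, number of stages and moduli are polynomial in the size of $\Psi$. The moduli can be made larger than any given constant.*

*Proof.* **Step 1: Evaluating formulas.** For states $u\ne v$, let $J(u,v)$ be the map that sends every state of the closed interval between $u$ and $v$ to $v$, and fixes the other states. It is non-decreasing.

Let $G$ be a Boolean formula. A sequence of maps *realizes* $(G:u\to v)$ if its composition:

- sends $u$ to $v$ when $G$ is true, and fixes $u$ when $G$ is false;
- always fixes $v$ and every state outside the interval between $u$ and $v$.

If $G$ is an input, use $J(u,v)$ when it is true and the identity otherwise. If $G=\mathrm{NOR}(G_1,G_2)$, let $u'$ be the neighbour of $v$ on the side of $u$, and use
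$$J(u,u'),\quad(G_1:u'\to u),\quad(G_2:u'\to u),\quad J(u',v).\tag{2}$$
Starting from $u$, the state is still $u'$ before the last map exactly when both $G_1$ and $G_2$ are false. Otherwise it is $u$. The states that must be fixed are fixed by all four items.

Hence a NOR formula of depth $\delta$ can be realized whenever $|u-v|\ge\delta+1$. This takes $O(2^\delta)$ maps, each of which depends on at most one input.

**Step 2: Reading the frame number.** Adding dummy variables, write $\Psi=\forall\xi_1\exists\xi_2\cdots\exists\xi_q\,\varphi$ with $q$ even. Put $M=2^q$, and identify $m\in[0,M)$ with the assignment given by its binary digits, $\xi_1$ being the most significant.

Let $\pi_1,\dots,\pi_q$ be the first $q$ primes, and let $\Pi\ge M$ be their product. Our inputs are the statements "$m\equiv c\pmod{\pi_h}$". By the Chinese remainder theorem, $m\equiv\sum_hc_h\pmod\Pi$, where $c_h\in[0,\Pi)$ depends only on $m\bmod\pi_h$. Each binary digit of $c_h$ is a disjunction of inputs. The number $m$ is the unique one among $\sum_hc_h-j\Pi$, $0\le j<q$, that lies in $[0,\Pi)$.

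Iterated addition, subtraction and comparison have circuits of logarithmic depth that can be built in polynomial time [22]. Therefore each of the *guards*
$$m=0,\qquad 2^h\mid m,\qquad 2^h\mid m+1,\qquad\varphi(m)$$
has a NOR formula of depth at most $\delta=O(\log|\Psi|)$ in the inputs.

**Step 3: Guarded jumps.** Put $w=(q+1)(\delta+1)$. Call the multiples of $\delta+1$ *coarse states*, and renumber them $0,\dots,q+1$. For coarse $u,v$ and a guard $G$, walk from $u$ to $v$ and realize $(G:\cdot\to\cdot)$ for each pair of consecutive coarse states. On coarse states, the result acts as $J(u,v)$ if $G$ is true, and as the identity otherwise.

**Step 4: Evaluating $\Psi$.** Two levels of NOR gates form an AND of ORs. Hence $\Psi$ is the value of the complete binary NOR tree of depth $q$ whose $m$th leaf is $\varphi(m)$.

Apply (2) to this tree on the coarse states. Put $(u_0,v_0)=(0,q+1)$. Let $u'_h$ be the neighbour of $v_h$ towards $u_h$, and put $(u_{h+1},v_{h+1})=(u'_h,u_h)$. The resulting sequence is obtained by doing the following for $m=0,\dots,M-1$:

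1. for $h=0,\dots,q-1$, apply $J(u_h,u'_h)$ if $2^{q-h}\mid m$;
2. apply $J(u_q,v_q)$ if $\varphi(m)$ is true;
3. for $h=q-1,\dots,0$, apply $J(u'_h,v_h)$ if $2^{q-h}\mid m+1$.

Precede this list by the reset "apply $J(q+1,0)$ if $m=0$". Expand every instruction by Step 3, and add an identity as stage 0. This gives one list of polynomially many stages, each depending on $m$ through at most one small modulus. After the reset the state is 0, from either initial value. It ends at $w$ if $\Psi$ is true, and at 0 otherwise. Finally, any modulus may be replaced by a multiple of itself. ∎

### A.3 From a Relay Program to a DRR System

Take a relay program whose moduli are all at least $1/(1-\rho)$, and a fixed rational $\rho'\in[0,\rho)$. Put $\bar p=\max_\sigma p_\sigma$ and
$$n_R=w\sum_\sigma p_\sigma,\qquad L=\Big\lceil\frac{100\,n_R}{\rho-\rho'}\Big\rceil,\qquad F=(R-1)L+Rw,\qquad\mu=\frac{Rw}F.$$

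Let $t_0$ be a large multiple of $F\prod_\sigma p_\sigma$, specified below. Step $k$ will be executed in round $\mathrm{rd}(k)$, close to time $\tau_k$, where
$$\mathrm{rd}(k)=k-\Big\lfloor\frac{k+1}R\Big\rfloor,\qquad\tau_k=t_0+\mathrm{rd}(k)L+w(k-1).$$
Note that $\tau_{k+R}=\tau_k+F$. Put
$$\ell=\mathrm{rd}(N)=M(R-1),\qquad t_1=t_0+\ell L+w(N+1),$$
$$e(k,y)=\tau_k+\theta_{k,y}+\#\{y'<y:\theta_{k,y'}\le\theta_{k,y}\}\in[\tau_k,\tau_k+2w].\tag{3}$$

**Step 1: The flows.** All arrival curves are stairs. A *round* visits the flows in the following order.

1. The $n_R$ *relay flows* $j=(\sigma,c,y)$. The stages appear in the order $R-2,R-3,\dots,0,R-1$. Within a stage, the flows appear by increasing $y$. Each has quantum 1, burst 1 and period
$$T_j=P_j\Big(1+\frac{\phi_j-1/2}{t_0}\Big),\qquad P_j=p_\sigma F,\qquad\phi_j=e(\sigma+Rc,y)-t_0\in[-w,P_j).$$
2. An optional flow $z$, with burst $Z$, quantum $Z+1$, and a period $T_z>t_1-w$ chosen later.
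3. The *base flows*, with total quantum $L$ and period $T_\infty$. The last of them is the flow of interest $i$.

An optional *key flow* $\kappa$ has quantum 1, burst $a_\kappa$ and period $T_\infty$. It is placed just before the relay flows of stage $R-1$ that have $y=w$. We use three variants.

| Variant | Base flows | Flow $z$ | Flow $\kappa$ |
|---|---|---|---|
| I | $L$ flows of quantum 1 and burst $K+\ell$, except that flow $i$ has burst $K+\ell+1$ | absent, $Z=0$ | absent, $a_\kappa=0$ |
| II | only flow $i$, with quantum $L$ and burst $(K+\ell)L+1$ | present | absent, $a_\kappa=0$ |
| III | as in II | present | $a_\kappa=K+2$ |

The integers $K$ and $Z$ satisfy
$$KL+Z+a_\kappa=(1-\mu)t_0.\tag{4}$$
In variant I, take $\rho'=0$ and $K=(R-1)t_0/F$. In variants II and III, take the largest $K$ for which (4) gives $Z>\rho't_0$. Then $Z\le\rho't_0+L+1$.

**Step 2: The large parameters.** Choose $t_0$ so that, for every relay flow $j$,
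$$t_0>2\bar p(M+2\bar p)F^2,\qquad K\ge t_0/P_j+2,\qquad Z+2(\ell+1)L<t_0.\tag{5}$$
These conditions hold as soon as $t_0$ exceeds a polynomial in $M,\bar p,F$. For the second, note that $\mu\le\rho-\rho'$. Thus $K\ge(1-\rho)t_0/(L+1)-2$, whereas $t_0/P_j\le(1-\rho)t_0/(2L)$.

Let $T_\infty$ be an integer larger than both $t_1$ and $4\sum_jb_j/((\rho-\rho')(1-\rho))$.

The relay periods satisfy $T_j\ge0.9P_j\ge1.8L$, and $\sum_j1/P_j=\mu$. So the relay flows have load at most $2\mu\le(\rho-\rho')/3$. Flow $z$ has load at most $\rho'+(L+1)/t_0\le\rho'+(\rho-\rho')/3$. The other flows have load at most $(\rho-\rho')/4$. The total load is therefore at most $\rho$.

Also $T_\infty>W$. Hence a flow with period $T_\infty$ sends at most its burst in any busy period.

**Step 3: The arrival times.** Number the packets of the relay flow $j=(\sigma,c,y)$ by $h=0,1,\dots$ We call packet $h$ the *$y$th packet of step*
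$$k=\sigma+R\big(c+p_\sigma(h-t_0/P_j)\big).$$
Then $e(k,y)=\phi_j+hP_j$. The earliest arrival time of this packet is
$$hT_j=e(k,y)-\tfrac12+\frac{(\phi_j-1/2)(hP_j-t_0)}{t_0}.$$
If the frame of $k$ lies in $[-\bar p,M+\bar p]$, then $|hP_j-t_0|\le(M+2\bar p)F$. By (5),
$$e(k,y)-1<hT_j<e(k,y).\tag{6}$$

This range of frames contains, for every relay flow, its last packet of a negative step, its first packet of a step larger than $N$, and all packets in between. In total, exactly $\mu t_0$ relay packets belong to negative steps.

### A.4 The System Executes the Program

Number the rounds by consecutive integers. *Scan $k$* consists of the visits, in round $\mathrm{rd}(k)$, to the relay flows of stage $k\bmod R$. *Revisit $k$* consists of the visits to the same flows one round later.

The polling order was chosen so that
$$\text{scan }k\ \text{ precedes }\ \text{revisit }k-1,\ \text{ which precedes }\ \text{scan }k+1.\tag{7}$$
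To check this, let $\sigma$ be the stage of $k$ and $\omega=\mathrm{rd}(k)$. The three events occur in the following rounds.

| Stage $\sigma$ | Scan $k$ | Revisit $k-1$ | Scan $k+1$ |
|---|---|---|---|
| $0\le\sigma\le R-3$ | $\omega$ | $\omega$ | $\omega+1$ |
| $R-2$ | $\omega$ | $\omega$ | $\omega$ |
| $R-1$ | $\omega$ | $\omega+1$ | $\omega+1$ |

Within each round, the stage order $R-2,\dots,0,R-1$ gives (7), since $R\ge3$.

Arrivals are *shifted* if each flow $j$ follows its earliest arrivals delayed by some $\lambda_j\in[0,L/4]$, where $\lambda_j=0$ for all relay flows with $y<w$.

For $0\le k\le N$ and a set $Y$ of packets of step $k-1$, a run is in *state $(k,Y)$* if scan $k$ is about to start and exactly the following packets have been sent:

- all relay packets of steps at most $k-2$, and those in $Y$;
- $Z$ packets of $z$ and $a_\kappa$ packets of $\kappa$;
- $(K+\mathrm{rd}(k))Q_j$ packets of each base flow $j$.

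By (4), the time in this state is $\tau_k+|Y|$.

**Lemma 3 (One Step).** *Consider a run with shifted arrivals in state $(k,Y)$, and let $x=|Y|$.*

*(a) Scan $k$ sends only packets of step $k$. If its flow has $\lambda_j=0$, the $y$th packet is sent if and only if $\theta_{k,y}\le x$. If its flow has $\lambda_j\ge1$, the $w$th packet is sent only if $\theta_{k,w}<x$.*

*(b) Suppose that scan $k$ ends having sent an arbitrary set $Y'$ of packets of step $k$. If $k<N$, the run reaches state $(k+1,Y')$. If $k=N$, the relay visits of round $\ell$ end at time $t_1-w+|Y'|$, and $z$ has still sent only $Z$ packets.*

*Proof.* We first show that no packet of a step $k'>k$ is sent before scan $k+1$ or, if $k=N$, before the relay visits of round $\ell$ end. The first such packet would be sent in a round $\omega<\mathrm{rd}(k')$, at a time at most $t_0+\omega L+w(k+1)$. By (6), it arrives after
$$\tau_{k'}-1\ge t_0+(\omega+1)L+wk-1,$$
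which is too late. Similarly, $z$ sends nothing in a round before $\ell$, because it is visited by time $t_1-L<T_z$.

(a) By induction on $y$, the $y$th packet is examined at time
$$\tau_k+x+\#\{y'<y:\theta_{k,y'}\le x\}.$$
This integer is strictly increasing in $x$, and it equals $e(k,y)$ at $x=\theta_{k,y}$. The claims follow from (6).

(b) Revisit $k-1$ starts no earlier than $\tau_{k-1}+L+w$. All packets of step $k-1$ have arrived by $\tau_{k-1}+2w+L/4$, so the remaining ones are now sent. By (7), the flows of step $k$ are not visited again before scan $k+1$. The base flows send their full quanta in each round before $\ell$. This gives state $(k+1,Y')$ when $k<N$.

When $k=N$, revisit $N-1$ ends the relay visits of round $\ell$. The time is then $t_0+\ell L+wN+|Y'|=t_1-w+|Y'|$. ∎

We call the size of the last set $Y'$ the *output* of the run. Without shifts, Lemma 3 says that the run applies the maps $f_k$ one after another.

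The next two lemmas compare real trajectories with such runs.

**Lemma 4 (Upper Bound).** *Consider any admissible busy period. Suppose that its rounds are numbered so that each base flow $j$ sends at most $(K-1)Q_j$ packets before round $-1$. Then, at the start of scan 0, its vector $D$ is dominated by that of state $(0,Y)$, where $Y$ contains all $w$ packets of step $-1$.*

*Proof.* The bound for the base flows and for $\kappa$ is clear. Suppose that, before scan 0, the server sends a packet of a step $k\ge0$ or a $(Z+1)$th packet of $z$. Consider the first such packet.

By (4), it starts by time $t_0-L$ if it is sent in a negative round, and by time $t_0$ if it is sent in round 0. It is not a packet of $z$, since $T_z>t_0$ and $z$ is visited after scan 0 in round 0. A packet of step $k\ge0$ arrives after $t_0+\mathrm{rd}(k)L-w-1$. Hence the round is 0 and $\mathrm{rd}(k)=0$, that is, $k=0$. But in round 0 the flows of step 0 are visited only in scan 0, a contradiction. ∎

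By Lemmas 1 and 3, such a busy period is dominated from scan 0 on by a run with output $x^+$.

**Lemma 5 (Lower Bound).** *Consider a busy period with shifted arrivals in which:*

- *the base flows and $z$ send nothing before round $-K$, and their first bursts have arrived when they are visited in that round;*
- *the key flow, if present, has $\lambda_\kappa=0$ and sends one packet before round $-K$.*

*Then, at the start of scan 1, its vector $D$ dominates that of state $(1,\emptyset)$.*

*Proof.* The base flows send their full quanta from round $-K$ on, so Lemma 4 applies. In particular, $z$ sends $Z$ packets in round $-K$ and none in rounds $-K+1,\dots,-1$. From round $-K+1$ to round 0, consecutive visits to a relay flow $j$ are therefore at most $L+n_R+1<T_j$ apart.

By Lemma 4 and (5), flow $j$ sends at most $t_0/P_j\le K-2$ packets in the $K-1$ rounds $-K+1,\dots,-1$. So one of these visits finds it empty. Afterwards, at most one packet arrives between consecutive visits. Hence every later visit, up to round 0, leaves unsent no packet that had arrived when it began.

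Let $t'$ be the start of round 0. By Lemma 4, $t'\le t_0$. Since $\lambda_j\le T_j\le P_j(1+P_j/t_0)$, at least $t'/T_j-1\ge t'/P_j-2$ packets of flow $j$ have arrived by $t'$. All but at most one have been sent. The key flow has at most one packet left. By (4),
$$t'\ge(1-\mu)t_0-1+\mu t'-3n_R.$$
Thus $t_0-t'\le(3n_R+1)/(1-\mu)\le L/4$.

All packets of negative steps arrive by $\tau_{-1}+2w+L/4=t_0-3L/4<t'$. They are therefore sent by the end of round 0, as is the last packet of $\kappa$. ∎

The last lemma controls the flow $z$. It also handles backlogged periods that are too short to contain the computation.

**Lemma 6.** *In variant II or III, consider any admissible busy period, and in it a backlogged period $[s,t)$ of flow $i$. Number the rounds so that this period ends in round $\ell$. Let $g<\ell$ be the last round in which flow $i$ sends fewer than $L$ packets.*

*(a) Every visit to $z$ ends with an empty queue.*

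*(b) The time $s$ is no earlier than the end of round $g$, and $g\ge-K-1$.*

*(c) Either $t-s<t_0$, or $g\le-2$ and Lemma 4 applies.*

*(d) Suppose that the trajectory is dominated, at the end of the relay visits of round $\ell$, by a run with output $x$. Let $\zeta\ge0$ be an integer. If the $(Z+\zeta+1)$th packet of $z$ has not arrived by time $t_1-w+x+\zeta$, then $t\le t_1-w+x+\zeta+1$. In particular, $x=0$ implies $t\le t_1-w+1$.*

*Proof.* Suppose that a visit to $z$ ends with an empty queue at time $u$. The $(Z+1)$th packet of $z$ after that visit arrives no earlier than $u+T_z>u+t_0$. In the next $\ell+1$ cycles, the other flows send at most $2(\ell+1)L$ packets. By (5), this packet cannot be sent in those cycles.

So $z$ sends at most $Z$ packets in them, and they last less than $t_0$. In particular, the next visit to $z$ sends fewer than $Q_z$ packets and ends with an empty queue. Induction from the padding visits proves (a).

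The queue of flow $i$ is empty at the end of round $g$. Flow $i$ then sends $L$ packets in each of the rounds $g+1,\dots,\ell-1$, and at least one in round $\ell$. Its burst is $(K+\ell)L+1$. This gives (b).

If $g\ge-1$, the backlogged period lies within $\ell+1$ cycles, so $t-s<t_0$. If $g\le-2$, flow $i$ sends at most $(K-1)L$ packets before round $-1$. This gives (c).

For (d), when $z$ is visited in round $\ell$, it has sent at most $Z$ packets and the other flows at most $t_1-w+x-Z$. Its $(Z+\zeta+1)$th packet would have to start by time $t_1-w+x+\zeta$, so it is not sent in this visit. Flow $i$ sends in total at most one packet more than the $(K+\ell)L$ counted in the dominating run. This gives the bound on $t$. For $x=0$, take $\zeta=0$ and use $T_z>t_1-w$. ∎

### A.5 Membership in PSPACE and in NP

Here packet lengths are arbitrary, as in Section 2.2. If $d_i>\Delta$, a single busy period shows this, because all deficits are zero when it starts. This busy period has at most $W$ packets, and all its decisions occur at integer times after its start.

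Fix its packet lengths and its schedule. The arrival times that produce this schedule, satisfy the arrival curves and give a delay above $\Delta$ are defined by weak and strict difference constraints. All constants in these constraints are multiples of $1/H$, for an integer $H$ with polynomially many bits.

In the constraint graph, a simple cycle has at most $W+1$ edges. If it contains a strict constraint, its weight is at least $1/H$. So we may tighten every strict constraint by $1/(H\lceil W+1\rceil)$ without creating a negative cycle. It follows that the arrival times can be taken to be multiples of this number.

In unary, $W$ is polynomial because $\rho$ is fixed. We can guess the entire busy period and check it, so DELAY is in NP.

In binary, with token buckets, we simulate the busy period nondeterministically. We store the time, the polling position and the deficits. For each flow we store only its next unsent packet, if there is one, with its length, its arrival time and the token level after that arrival. When the packet is sent, we guess its successor and check it against the bucket. A queue is empty exactly when its stored packet is absent or has not yet arrived. This takes polynomial space, so DELAY is in NPSPACE = PSPACE. ∎

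### A.6 Proof of Theorem 1

Apply variant I to the program of Lemma 2, and put $\Delta=t_1$. All quanta are 1. The number of flows and the bit lengths of all parameters are polynomial.

**Case 1: $\Psi$ is true.** Let all flows follow their earliest arrivals, and let the server start with the first flow of round $-K$. By Lemmas 5, 1 and 3, the relay visits of round $\ell$ end no earlier than $t_1-w+x^-=t_1$. The last packet of flow $i$ arrived at time 0 and is sent in round $\ell$. Hence $d_i\ge t_1+1$.

**Case 2: $\Psi$ is false.** We show that every backlogged period of flow $i$ lasts at most $t_1$.

Consider a busy period that starts at 0. Packets of steps larger than $N$ arrive after $\tau_{N+1}-1=t_1+L-w-1>t_1+1$. The number of all other packets is at most
$$(K+\ell)L+1+\mu t_0+w(N+1)=t_1+1.$$
So the busy period ends by time $t_1+1$.

Suppose that a backlogged period of flow $i$ is longer than $t_1$. It must start before time 1 and end at $t_1+1$, and all the packets just counted must be sent. From the first transmission on, every visit to flow $i$ then sends a packet, so there are exactly $K+\ell+1$ such visits. Number the last round $\ell$. Since flow $i$ is last in its round, the first transmission is in round $-K$, and Lemma 4 applies.

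By Lemmas 1 and 3, the relay flows send at most $\mu t_0+wN+x^+$ packets. Since $x^+=0$, this is fewer than the required $\mu t_0+w(N+1)$, a contradiction.

This proves hardness for stairs. For unit packets, $\nu_{1,T}$ and $\gamma_{1/T,1}$ allow the same arrivals. A stair $\nu_{a,T_\infty}$ can be replaced by $\gamma_{1/T_\infty,a}$, which also allows at most $a$ packets per busy period and has no larger rate. So hardness holds for token buckets too. Together with A.5, this proves the theorem. ∎

### A.7 Proof of Theorem 2

Take a graph with vertices $0,\dots,V-1$, edges $0,\dots,E-1$, where $E\ge1$, and a budget $B\le V$. By adding isolated vertices, assume $V\ge1/(1-\rho)$.

**Step 1: Constructing the program.** Put $R=3$, $w=V+5$, $M=VE+1$, $p_0=p_1=M+1$ and $p_2=V$. The maps of stages 0 and 1 can then be chosen freely in every frame $0,\dots,M$.

For every residue, stage 2 has the thresholds
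$$(1,2,3,4,w+1,\dots,w+1,2).$$
We call the relay flow $(2,v,w)$ the *vertex flow* $v$. Thus step $3m+2$ involves the vertex $m\bmod V$.

Set $f_0\equiv0$ and $f_1\equiv2$. For $0\le m<VE$, let $v=m\bmod V$ and define the next two maps as follows.

- The map $f_{3m+3}$ sends $0$ and $1$ to $0$, fixes $2$, and sends every $x\ge4$ to $4$. It sends $3$ to $4$ if $v$ is an endpoint of edge $\lfloor m/V\rfloor$, and to $2$ otherwise.
- The map $f_{3m+4}$ is the identity if $v<V-1$. If $v=V-1$, it sends $x\ge4$ to $2$ and all other values to $0$.

Finally, $f_N$ sends $x\ge2$ to $w$ and all other values to $0$. The unused maps are the identity.

The value 0 means failure, and every map after $f_1$ preserves it. The value 2 means that the current edge is not yet covered, and 4 means that it is covered.

Use variant III. Consider a run in which the vertex flows in a set $C$ have shift 0, the other vertex flows have shifts in $[1,L/4]$, and the remaining relay flows have shift 0. By Lemma 3, the step of vertex $v$ acts as follows:

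- it sends 0 to 0, and 4 to 4 or 5;
- it sends 2 to 3 if $v\in C$, and to 2 otherwise.

Hence a run from any state $(0,Y)$ or $(1,Y)$ has
$$\text{output }w\text{ if }C\text{ is a vertex cover, and output }0\text{ otherwise.}\tag{8}$$

Put $\Delta=t_1-B-1$. We treat two choices of the period of $z$ together:
$$T_z=T_\infty\qquad\text{or}\qquad T_z=t_1-B-2.$$
Both satisfy $T_z>t_1-w$. All numerators and denominators in the system can be chosen polynomial in $V+E$.

**Step 2: A small cover gives a large delay.** Let $C$ be a vertex cover with exactly $B$ vertices. Shift flow $z$, flow $i$ and the vertex flows outside $C$ by $B+3/2\le L/4$. Let all other flows follow their earliest arrivals.

The server starts at $\kappa$, in round $-K-1$. It sends one packet of $\kappa$ and one packet of each vertex flow in $C$. It finds the shifted flows empty, and begins round $-K$ at time $B+1$. Other relay packets are waiting, so it stays busy and the hypotheses of Lemma 5 hold.

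By Lemmas 5, 1 and 3 and by (8), flow $z$ is visited in round $\ell$ no earlier than $t_1$. The last packet of flow $i$ leaves after this visit, so
$$d_i\ge t_1+1-(B+3/2)=\Delta+\tfrac12.$$
If $T_z=t_1-B-2$, the second burst of $z$ arrives at $t_1-1/2$ and is sent in this visit. Then
$$d_i\ge\Delta+Z+\tfrac12.\tag{9}$$

**Step 3: Without a small cover, all delays are small.** Suppose that every vertex cover has more than $B$ vertices. Consider any backlogged period $[s,t)$ of flow $i$, with the notation of Lemma 6. We show that $t-s\le\Delta$. Since $t_0\le\Delta$, we may assume by Lemma 6(c) that $g\le-2$ and that Lemma 4 applies.

*Case 1: $\kappa$ sends nothing in the rounds up to $g$.* At the start of scan 1, flow $\kappa$ has sent at most $-g\le K+1=a_\kappa-1$ packets. Since $f_0\equiv0$, the trajectory is then dominated by state $(1,\emptyset)$ with one packet of $\kappa$ removed.

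As long as no packet of a positive step is sent, the time during scan 1 is thus at most $\tau_1-1$. By (6), no such packet has arrived, so none is sent. Apply Lemma 3(b) with $Y'=\emptyset$, together with Lemma 1. The trajectory is dominated by a run with output 0. By Lemma 6(d), $t\le t_1-w+1\le\Delta$.

*Case 2: $\kappa$ sends a packet in some round $g'\le g$.* Let $C$ be the set of vertex flows that have sent a packet by the end of round $g'$. Every other vertex flow was found empty after the transmission of $\kappa$, without having sent anything. Its first packet therefore arrives after time 1, and its arrivals are dominated by its earliest arrivals shifted by 1.

If $C$ is not a vertex cover, (8) gives a dominating run with output 0, and again $t\le\Delta$.

If $C$ is a vertex cover, then $|C|\ge B+1$. Let $u$ be the end of the visit to $z$ in round $g'$, and let $\zeta$ be the number of packets of $z$ sent by then. Counting the packets sent by $\kappa$, by $C$ and by $z$, and using Lemma 6(b),
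$$s\ge u\ge B+2+\zeta.$$

By Lemma 6(a), the $(\zeta+1)$th packet of $z$ arrives after $u$. By its arrival curve, the $(Z+\zeta+1)$th arrives after $u+T_z\ge t_1+\zeta$. Lemma 6(d), with $x=w$, gives $t\le t_1+\zeta+1$. Hence $t-s\le t_1-B-1=\Delta$.

**Step 4: Conclusion.** Take $\rho'=0$ and $T_z=T_\infty$. Then $d_i>\Delta$ if and only if the graph has a vertex cover of size at most $B$. Every flow has burst 1 or period $T_\infty$, so the stairs can be replaced by token buckets as in A.6. Membership in NP was shown in A.5. ∎

### A.8 Proof of Theorem 3

Choose a rational $\rho'$ with $\eta-1<\rho'<\rho$. The difference $t_1-t_0$ does not depend on $t_0$, and $Z>\rho't_0$. By increasing $t_0$ polynomially, we can therefore ensure that
$$1+Z/t_1>\eta.\tag{10}$$

For PSPACE-hardness, apply variant II to the program of Lemma 2, with $T_z=t_1-1$ and $\Delta=t_1-1$.

If $\Psi$ is true, use the earliest arrivals, starting with the first flow of round $-K$. By Lemmas 5, 1 and 3, flow $z$ is visited in round $\ell$ no earlier than $t_1$. It sends its second burst before the last packet of flow $i$. Hence $d_i\ge t_1+Z+1$.

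If $\Psi$ is false, then $x^+=0$. By Lemmas 4 and 6, every backlogged period of flow $i$ lasts at most $\max(t_0,\,t_1-w+1)\le\Delta$.

For NP-hardness in unary, use the system of A.7 with this $\rho'$ and with $T_z=t_1-B-2$. By (9) and Step 3 there, $d_i\ge\Delta+Z$ if a small cover exists, and $d_i\le\Delta$ otherwise.

In both reductions $\Delta\le t_1$, so (10) gives $\Delta+Z>\eta\Delta$. A bound of ratio $\eta$ thus separates the two cases. Finally, $T_i=T_\infty>W$. ∎

### A.9 Proof of Corollary 1

Use the instances of A.6 and A.7, and let $a_i$ be the burst of flow $i$.

In a positive instance, there is a trajectory in which this burst arrives at one instant and its last packet leaves at least $\Delta+1/2$ later. Hence $\beta_i^*(\Delta+1/4)<a_i$.

In a negative instance, no backlogged period is longer than $\Delta$. The function equal to 0 on $[0,\Delta]$ and to $a_i$ afterwards is then a strict service curve. Hence $\beta_i^*(\Delta+1/4)\ge a_i$. ∎

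### A.10 Proof of Theorem 4

**Part 1.** The right-hand side of (1) is a contraction, so $\Phi_k$ is well defined. Put
$$J=\{j:b_j+r_j\Phi_k\le kQ_j\},\qquad\rho_J=\sum_{j\in J}r_j,\qquad\Lambda=\frac{\sum_{j\notin J}Q_j}{1-\rho_J}.$$
Then (1) reads
$$\Phi_k=\frac{\sum_{j\in J}b_j}{1-\rho_J}+k\Lambda.\tag{11}$$

Define the nominal service per visit by $q_j=r_j\Lambda$ for $j\in J$, and $q_j=Q_j$ for $j\notin J$. Then $\sum_jq_j=\Lambda$. Also $q_j\le Q_j$ for every $j$, because $kr_j\Lambda\le r_j\Phi_k\le kQ_j$ for $j\in J$.

Fix a busy period, padded as in A.1. The *excess* of a sequence of consecutive visits is the number of packets sent minus the sum of the nominal services. Let $\mathcal E$ be the supremum of all excesses, including that of the empty sequence. Then $0\le\mathcal E\le W$, and any $m$ consecutive cycles last at most $m\Lambda+\mathcal E$.

Consider any sequence of consecutive visits. A flow outside $J$ contributes at most 0 to its excess. Now let $j\in J$ be a flow that is visited in the sequence. Extend its list of visits backwards over all immediately preceding visits to $j$ that sent $Q_j$ packets. This does not decrease its contribution, since $q_j\le Q_j$.

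Suppose that the extended list has $m$ visits. The visit to $j$ just before it ended with an empty queue. So all packets sent in the list arrived during $m$ consecutive cycles. The contribution of $j$ is therefore at most
$$b_j+r_j(m\Lambda+\mathcal E)-mq_j=b_j+r_j\mathcal E.$$

Summing over $J$ and taking the supremum gives $\mathcal E\le\sum_{j\in J}b_j+\rho_J\mathcal E$. By (11), $k\Lambda+\mathcal E\le\Phi_k$.

**Part 2.** Equation (1) gives $\Phi_k\le X+\rho\Phi_k$. Thus $\Phi_k\le X/(1-\rho)<T_i$.

Let a backlogged period of flow $i$ start at time $s$. The last visit to flow $i$ before its first transmission in this period ends by time $s$. By Part 1, the next $k$ visits to flow $i$ end by $s+\Phi_k$. At most $a_i\le kQ_i$ packets of flow $i$ arrive in $[s,s+\Phi_k]$, so one of these visits empties the queue. Hence $d_i\le\Phi_k$.

For the lower bound, let every flow send its burst at time 0 and nothing afterwards. Let the server start at the flow that follows $i$. The last packet of flow $i$ is sent in its $k$th visit, and it leaves at time
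$$a_i+\sum_{j\ne i}\min(a_j,kQ_j)=X.\qquad∎$$
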